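# A Near-Linear-Time and Fully Dynamic FPTAS for Fair $k$-Min-Sum-Radii in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-min-sum-radii problem asks for a partition of $n$ points into at most $k$ clusters whose minimum enclosing balls have the smallest total radius. Drexler, Hennes, Lahiri, Schmidt and Wargalla gave an approximation scheme for Euclidean instances with *mergeable* constraints, a class that contains the common notions of group fairness. Its running time is exponential in $k$ and $1/\varepsilon$.

We remove both exponential dependencies when the dimension $d$ is fixed. For every $k$ and every mergeable constraint that can be tested in linear time, a Monte Carlo algorithm on the real RAM finds a $(1+\varepsilon)$-approximation in time $n\cdot\varepsilon^{-O(d)}\log^{O_d(1)}n$. Neither the constraint nor the bound $k$ is violated.

On the grid $\{1,\dots,\Delta\}^d$, such a solution can also be maintained under insertions and deletions by an oblivious adversary. For fairness with $m$ groups, the worst-case update time is $m\cdot\varepsilon^{-O(d)}\log^{O_d(1)}\Delta$, and $k$ may be chosen at query time. The main tool is a volume-preserving map on the space of balls. It shows that a random ball has a good chance of splitting no optimal cluster, however closely the clusters lie together.

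## 1 Introduction

In the *$k$-min-sum-radii* problem ($k$-MSR), we partition a point set $P$ into at most $k$ clusters and pay the sum of their radii. Like $k$-center, this objective charges a cluster for its farthest point. Like $k$-median, it is additive. Its complexity is unusual, however. While $k$-center has no approximation scheme even in the plane unless P = NP [16], planar $k$-MSR with centers from $P$ can be solved exactly in polynomial time [20]. The running time of that algorithm has been estimated at $O(n^{881})$ [1].

In general metrics, constant-factor approximations [12, 10] were recently superseded by a PTAS of Grandoni, Gupta and Yadav [23], which runs in time $n^{2^{O(1/\varepsilon)}}$. Faster algorithms are known in low dimension. Banerjee, Bartal, Gottlieb and Hovav obtain $(1+\varepsilon)$-approximations in doubling dimension $d$ in time $O(kn)+k^{O_\varepsilon(d)}(\log k)^{\tilde O(d^2)}$ [5] and $O(kn)+\varepsilon^{-O(kd)}$ [6], and they also treat constrained variants. For fixed $k$, da Fonseca and Gerard [17] solve the planar problem exactly in time $\tilde O(n^{k-1})$. None of these bounds is near-linear when $k$ is large.

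We study $k$-MSR with group fairness. Every point has a color, and the colors must occur in every cluster in prescribed proportions [14, 9]. Under *exact fairness*, these are the proportions in $P$. Such constraints are *mergeable*: the union of two disjoint feasible clusters is feasible. Drexler et al. [15] showed that Euclidean $k$-MSR with mergeable constraints has a PTAS for constant $k$, in any dimension.

The usual route to near-linear time is a dynamic program over a randomly shifted quadtree. Here it meets two obstacles. First, a cluster that crosses a cell boundary cannot be split, because its parts may be unfair and would use up the budget $k$. Second, its ball cannot be rounded outwards, because the larger ball may take a single point from a neighboring cluster. Drexler et al. make room for rounding by merging clusters until they are well separated, but their bound on the resulting loss grows exponentially with $k$.

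**Our Result.** In fixed dimension, we obtain a fully polynomial approximation scheme whose running time is near-linear in $n$ and independent of $k$. The notation $O_d(\cdot)$ hides a dependence on $d$, and running times omit a factor that depends only on $d$. The constant in $O(d)$ is absolute. We work on the real RAM with uniformly random reals.

**Theorem 1.** *Fix $d$. Let $P$ be a set of $n$ points in $\mathbb R^d$, let $k\ge1$ and $0<\varepsilon<1$. Consider a mergeable constraint that $P$ satisfies and that can be tested on a set $S$ in time $\tau|S|$. In time*
$$\tau\cdot n\cdot\varepsilon^{-O(d)}\log^{O_d(1)}n$$
*one can compute a feasible $k$-clustering that, with probability at least $1-1/n$, costs at most $(1+\varepsilon)\,\mathrm{opt}_k(P)$.*

The algorithm can be made fully dynamic. A constraint is *trackable in time $\tau$* if the feasibility of a set can be maintained in worst-case time $O(\tau)$ per insertion or deletion. Fairness with $m$ groups and fixed target proportions is trackable in time $m$ (Appendix B).

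**Theorem 2.** *Fix $d$, and let $0<\varepsilon<1$ and $\Delta\ge2$. Consider a fixed mergeable constraint that is trackable in time $\tau$, or exact fairness with $\tau$ colors relative to the current point set. There is a randomized data structure for points in $[\Delta]^d=\{1,\dots,\Delta\}^d$ that supports each of the following in worst-case time $\tau\cdot\varepsilon^{-O(d)}\log^{O_d(1)}\Delta$:*

- *insert or delete a point;*
- *given $k$, report a value $v$;*
- *given $k$ and $p\in P$, report the name of the cluster of $p$ and a ball enclosing that cluster.*

*Suppose that the updates do not depend on the random choices. Then for each $k$ and each time at which $P$ is feasible, the following holds with probability at least $1-1/\Delta$. The answers describe one feasible $k$-clustering, its balls have total radius at most $v$, and $v\le(1+\varepsilon)\,\mathrm{opt}_k(P)$.*

The hidden constants are very large, and we make no claim of practicality. The exponent of $1/\varepsilon$ does have the right order in $d$, as an adaptation of a standard type of reduction shows.

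**Theorem 3.** *Assume the randomized Exponential Time Hypothesis. In the bit model, with $d$ and $k$ part of the input, no algorithm computes a $(1+\varepsilon)$-approximation for unconstrained Euclidean $k$-MSR in time $f(d)\,(n/\varepsilon)^{o(d)}$.*

**How We Obtain the FPTAS.** We do not try to separate the optimal clusters. Instead we prove that balls which split none of them are abundant (Lemma 8). Take any small ball around a point $x$. It can be enlarged to a ball that splits no optimal cluster, and the increase in radius is exactly the total radius of the clusters it swallows. In suitable coordinates, this enlargement is an injective piecewise translation, so it preserves volume. A small random sample of balls therefore contains a suitable one. The sample depends neither on the input nor on the constraint.

The algorithm cuts space recursively along random polytopes, using three rules.

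- Where the optimum spends little, a random cut misses all clusters.
- Where it spends much, a cut meets $O(1)$ clusters. We remove these with sampled balls and charge the error to the nearby clusters.
- A region that is tiny compared with the scale at which a neighboring ball was sampled joins the cluster of that ball.

Every subproblem is then described by $O(1)$ balls and $O_d(1)$ polytopes. Each point lies in only polylogarithmically many subproblems, which gives both theorems.

**Further Related Work.** Dynamic programs that exploit the sparsity of optimal balls go back to Gibson et al. [20] and were developed further in [5]. Letting a large ball absorb small neighboring regions is also used in [23]. Random cuts that miss all clusters, and ball expansions charged to swallowed clusters, appear in [22]. Lemma 4 below is a standard consequence of merging, see [15, 17].

Lemma 8 combines the weighted-center construction of Goodman and Goodman [21] with an extremal choice in the manner of Bang's plank lemma [7]. Polyanskii [25] used a Bang-type argument for spherical caps. Bakaev and Polyanskii [3] turn Bang's lemma into a volume-preserving map in order to bound the volume left uncovered by planks. Our lemma is an analogue in the space of balls.

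For mergeable constraints in general metrics, constant-factor approximations are known in FPT time [11, 18, 22], and in polynomial time for special fairness notions [2]. Capacities, which are not mergeable, are treated in [4]. In the dynamic setting, Henzinger, Leniowski and Mathieu [24] maintain a constant-factor approximation for a variant with opening costs in doubling metrics. Bateni et al. [8] maintain a $(13.008+\varepsilon)$-approximation for metric $k$-MSR with amortized update time $k^{O(1/\varepsilon)}\log\Delta$. Neither handles fairness.

**Preliminaries.** Several points may share a location. We write $B(c,r)$ for the closed Euclidean ball and $r(B)$ for the radius of a ball $B$. The cost of a set of points is the radius of its minimum enclosing ball. Feasible sets are nonempty. A feasible $k$-clustering is a partition of $P$ into at most $k$ feasible sets, and $\mathrm{opt}_k(P)$ is the smallest total cost of such a partition. By mergeability, one exists if and only if $P$ is feasible.

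For the analysis, fix an optimal $k$-clustering with as few clusters as possible, and call its clusters the *reference clusters*. A set $Q\subseteq P$ is *intact* if it is a union of reference clusters. Its *weight* $w(Q)$ is the total cost of these clusters, and $\mathcal B(Q)$ is the family of their minimum enclosing balls of positive radius. Clusters of cost zero occupy one location, so no region of space splits them.

**Lemma 4.** *A nonempty intact set $Q$ is feasible and satisfies $w(Q)\le\mathrm{cost}(Q)$. The inequality is strict if $Q$ consists of at least two reference clusters.*

*Proof.* Feasibility follows from mergeability. If $Q$ had at least two clusters and $\mathrm{cost}(Q)\le w(Q)$, merging them would give an optimal solution with fewer clusters. ∎

## 2 $k$-Min-Sum-Radii with Mergeable Constraints

We assume that all points lie in $[\Delta]^d$. Appendix A reduces the general case to this one. The *scales* are the numbers $t\in\{\frac12,1,2,\dots,T\}$, where $T$ is the smallest power of two with $T\ge4\sqrt d\,\Delta$. There are $L=O_d(\log\Delta)$ scales.

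Fix a finite set $U$ of unit vectors such that every unit vector is within distance $1$ of a member of $U$. The function $g(x)=\max_{u\in U}\langle u,x\rangle$ is $1$-Lipschitz and satisfies $\|x\|/2\le g(x)\le\|x\|$. Hence the polytope $X(y,\rho)=\{x: g(x-y)\le\rho\}$ satisfies
$$B(y,\rho)\subseteq X(y,\rho)\subseteq B(y,2\rho).$$
Its boundary is contained in the hyperplanes $\langle u,x\rangle=\langle u,y\rangle+\rho$ for $u\in U$. We call the right-hand side its *$u$-offset*.

We use the parameters
$$K=2^{20},\qquad N=256+(128d+1)^d,\qquad \eta=\frac{\varepsilon}{2^{18}L},$$
and an integer $W=W(d)$ so large that
$$|U|+N\log_2\bigl(512|U|(W+1)\bigr)\le W-N.\tag{1}$$
The sample sizes $M_1=O_d(\log\Delta)$ and $M_2=O_d(\eta^{-(2d+1)}\log\Delta)$ are determined in Section 2.3. All samples are drawn independently and in advance.

- **Cells.** For each scale $t<T$, draw $M_1$ numbers $\rho$ uniformly from $[0,t/4]$. The *cells of scale $t$* are the polytopes $X(y,\rho)$ with such a $\rho$ and with center $y\in\frac{t}{32d}\mathbb Z^d$. The only cell of scale $T$ is $X(0,T/4)\supseteq[\Delta]^d$. A cell of scale $t$ lies in a ball of radius $t/2$, so its diameter is at most $t$.
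- **Balls.** For each scale $t\ge1$, draw $M_2$ balls with center uniform in $[0,2t)^d$ and radius in $(0,t]$ with density proportional to $r^d$. The *balls of scale $t$* are their translates by $2t\mathbb Z^d$. The *margin* of such a ball is $\eta t$.

**Definition 5.** A *state of scale $t$* is a triple $\sigma=(X,\mathcal W,\mathcal D)$ with the following parts.

- The *frame* $X$ is a cell of scale $t$.
- $\mathcal W$ is a set of at most $W$ *walls*. A wall is a cell or the complement of a cell. This cell has some scale $t'\ge t/2$, and its center is within distance $4t'$ of $X$.
- $\mathcal D$ is a set of at most $K$ balls of scale at least $t$, each of which meets $X$.

The *region* of $\sigma$ is $(X\cap\bigcap\mathcal W)\setminus\bigcup\mathcal D$, and $P(\sigma)$ is the set of points in it. The *root* is the state $(X(0,T/4),\emptyset,\emptyset)$.

### 2.1 The Main Algorithm and the Main Lemma

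Let $\sigma=(X,\mathcal W,\mathcal D)$ have scale $t$, and let $Q=P(\sigma)$ be nonempty. There are four kinds of *moves*. A move is allowed only if its successors are states.

1. **Leaf.** If $t=\frac12$ and $Q$ is feasible, open $Q$ as a cluster.
2. **Attach.** If $Q$ is feasible and some $D\in\mathcal D$ has margin at least $t$, add $Q$ to the cluster of $D$.
3. **Carve.** If $t\ge1$, choose a ball $D$ of scale $t$ such that $Q\cap D$ is feasible. Open $Q\cap D$ as the cluster of $D$, at the *price* $r(D)+\eta t$. The successor is $(X,\mathcal W,\mathcal D\cup\{D\})$.
4. **Cut.** If $t\ge1$, choose a cell $X'$ of scale $t/2$ whose complement is not in $\mathcal W$. The *outer successor* is $(X,\mathcal W\cup\{\mathbb R^d\setminus X'\},\mathcal D)$. The *inner successor* is $(X',\mathcal W',\mathcal D')$, where $\mathcal W'$ consists of the members of $\mathcal W\cup\{X\}$ that do not contain $X'$, and $\mathcal D'$ consists of the balls of $\mathcal D$ that meet $X'$.

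The two successors of a cut contain the points $Q\setminus X'$ and $Q\cap X'$. Only Carve has a positive price.

A *derivation* is a tree of moves that starts at the root and continues at every successor that contains a point. Its *price* is the sum of the prices of its moves, and its *count* is the number of clusters it opens. A path contains at most $W+K+1$ moves per scale, so the depth is at most $H=L(W+K+1)$.

**Lemma 6.** *A derivation of count $j$ and price $v$ yields a feasible $j$-clustering with enclosing balls of total radius $v$.*

*Proof.* Every point is assigned exactly once. A Leaf cluster occupies one grid location and costs zero. Every ball in a list $\mathcal D$ was carved at an ancestor. Its cluster is a disjoint union of feasible sets and is therefore feasible. A set attached to $D$ lies in a frame that meets $D$ and whose diameter is at most the margin of $D$. So the cluster lies in $D$ enlarged by its margin. The radius of this ball is the price that was paid. ∎

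The algorithm searches for a cheap derivation. It keeps counts exact and rounds prices. Let $\theta=\varepsilon/(4H)$ and $V=\bigl(\{0\}\cup\{\eta(1+\theta)^j:j\ge0\}\bigr)\cap[0,T]$.

> **Algorithm 1.**
> 1. Process the states with $P(\sigma)\neq\emptyset$ by increasing scale, and within a scale by decreasing $|\mathcal W|+|\mathcal D|$.
> 2. At a state $\sigma$, try every allowed move together with every choice of one table entry for each nonempty successor. Add the prices and add the counts. Round the price up to $V$, and discard the choice if this is impossible.
> 3. In the table of $\sigma$, store for each $v\in V$ the smallest count obtained and the choice that attains it.
> 4. Given $k$, return the derivation of the smallest $v$ in the root table whose count is at most $k$. If there is none, return $\{P\}$ if it is feasible.

Its guarantee rests on the following lemma, which we prove in Section 2.3.

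**Lemma 7 (Main lemma).** *Fix a feasible set $P$ with locations in $[\Delta]^d$, and fix $k$. With probability at least $1-1/\Delta$, there is a derivation of count at most $k$ and price at most $(1+\varepsilon/4)\,\mathrm{opt}_k(P)$.*

### 2.2 Guessing the Balls

A family of balls is *irreducible* if no two or more of them fit into a ball whose radius is the sum of their radii. By Lemma 4, every family $\mathcal B(Q)$ is irreducible. Let $\nu$ be the measure $r^d\,dc\,dr$ on the set of balls $B(c,r)$ with $r>0$.

**Lemma 8.** *Let $B_1,\dots,B_q$ be an irreducible family of balls of positive radius, let $x\in\mathbb R^d$ and $s>0$. Call a ball $D$ good if*

1. *$x\in D$,*
2. *every $B_i$ is contained in $D$ or disjoint from $D$, and*
3. *$r(D)\le s+\sum_{B_i\subseteq D}r(B_i)$.*

*The good balls have $\nu$-measure at least $\omega_d\,s^{2d+1}/(2d+1)$, where $\omega_d$ is the volume of the unit ball.*

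The bound is the measure of all balls of radius at most $s$ that contain $x$. Thus the presence of the $B_i$ does not make good balls any rarer.

*Proof.* Represent $B(c,r)$ by the vector $(rc,r)\in\mathbb R^d\times\mathbb R_{>0}$. The Jacobian of this change of coordinates is $r^d$, so $\nu$ becomes Lebesgue measure. Let $\oplus$ denote addition of these vectors. For $A=B(c,a)$ and $A'=B(c',b)$, this means
$$A\oplus A'=B\Bigl(\frac{ac+bc'}{a+b},\;a+b\Bigr).$$
Define $F(B(c,r))=r^3/3+r\|c\|^2$. Expanding gives
$$F(A\oplus A')-F(A)-F(A')=\frac{ab}{a+b}\bigl((a+b)^2-\|c-c'\|^2\bigr).$$
The center of $A\oplus A'$ has distance $\frac{b}{a+b}\|c-c'\|$ from $c$. Therefore each of the following three statements is equivalent to $\|c-c'\|\le a+b$:
$$A\cap A'\ne\emptyset\iff A\subseteq A\oplus A'\iff F(A\oplus A')\ge F(A)+F(A').\tag{2}$$

For $S\subseteq\{1,\dots,q\}$, write $B_S=\bigoplus_{i\in S}B_i$, with the convention $A\oplus B_\emptyset=A$. We claim that
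$$F(B_S)\le\sum_{i\in S}F(B_i)\quad\text{for all nonempty }S.\tag{3}$$
Otherwise, choose $S$ so as to maximize the left side minus the right side. Then $|S|\ge2$. Comparing $S$ with $S\setminus\{i\}$ gives $F(B_S)\ge F(B_{S\setminus\{i\}})+F(B_i)$ for every $i\in S$. By (2), all these $B_i$ lie in $B_S$, whose radius is the sum of theirs. This contradicts irreducibility.

Now let $A$ be any ball of radius at most $s$ that contains $x$. Choose $S=S(A)$ to maximize
$$\Phi(S)=F(A\oplus B_S)-\sum_{i\in S}F(B_i).$$
Among the maximizers take one of largest cardinality, and break remaining ties by a fixed order. Put $D=A\oplus B_S$.

- For $i\in S$ we have $\Phi(S)\ge\Phi(S\setminus\{i\})$. By (2), $B_i\subseteq D$.
- For $i\notin S$ we have $\Phi(S\cup\{i\})<\Phi(S)$. By (2), $B_i\cap D=\emptyset$.
- If $S\ne\emptyset$, then $\Phi(S)\ge\Phi(\emptyset)$ and (3) give $F(A\oplus B_S)\ge F(A)+F(B_S)$. By (2), $A\subseteq D$. If $S=\emptyset$, then $D=A$.

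Since $r(D)=r(A)+\sum_{i\in S}r(B_i)$, the ball $D$ is good.

On each of the finitely many measurable sets $\{A:S(A)=S\}$, the map $A\mapsto D$ is a translation in our coordinates. The images of these sets are disjoint, because $S=\{i:B_i\subseteq D\}$ can be read off from $D$. So the map preserves $\nu$. Its domain has measure $\int_0^s r^d\cdot\omega_dr^d\,dr=\omega_ds^{2d+1}/(2d+1)$. ∎

Balls of this kind inherit the sparsity of the reference solution.

**Lemma 9.** *Let $D_1,\dots,D_q$ be balls of radii $R_1\ge\dots\ge R_q$, all of which meet a ball $B(o,R)$. Suppose that there are pairwise disjoint intact sets $Q_i\subseteq D_i$ and numbers $s_i\ge0$ with $R_i\le w(Q_i)+s_i$. Then $\sum_{i\ge3}R_i\le R+\sum_i s_i$.*

*Proof.* Assume $q\ge3$. The balls $D_2,\dots,D_q$ lie in $B(o,R+2R_2)$, and the center of $D_1$ is within distance $R+R_1$ of $o$. Two balls with radii $a,b$ and center distance $\delta$ fit into a ball of radius $\max\{a,b,(a+b+\delta)/2\}$. So all $D_i$ fit into a ball of radius $R_1+R_2+R$. By Lemma 4, $\sum_i(R_i-s_i)\le w(\bigcup_iQ_i)\le R_1+R_2+R$. ∎

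### 2.3 Cheap Derivations with Small States

We now prove Lemma 7. We build the derivation from the root downwards, keeping all point sets intact. By Lemma 4, every feasibility test then succeeds. Set
$$\gamma=\frac1{512K},\qquad\kappa=\frac1{512|U|(W+1)}.$$

**Construction.** At the root, and at every inner successor, we apply Leaf or Attach if possible. Otherwise the scale is some $t\ge1$, and we play a *round* of scale $t$. A round is a sequence of *steps* that continues until no point remains.

During the round, $(X,\mathcal W,\mathcal D)$ denotes the current state and $Q$ its point set. The frame $X$ does not change. Let $w_0$ be the initial weight of $Q$. By Lemma 4, $w_0\le t/2$.

Let $Y=\frac t{64d}\mathbb Z^d$ be the set of centers of the cells of scale $t/2$. The *load* of $y\in Y$ is the total radius of the balls in $\mathcal B(Q)$ that meet $B(y,t/16)$. Each step selects a cell $X'=X(y,\rho)$ of scale $t/2$ that satisfies the following condition.

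> **(a)** For every $u\in U$, the $u$-offset of $X'$ differs by more than $\kappa t$ from the $u$-offsets of $X$ and of all cells that define walls in $\mathcal W$.

*Heavy step.* If some $y\in Y$ has load greater than $t/512$, we choose $\rho\in[t/16,t/8]$ such that (a) and the following two conditions hold.

> **(b)** The boundary $\partial X'$ has distance more than $\gamma t$ from the center of every ball in $\mathcal D$.
>
> **(c)** At most $64$ balls of $\mathcal B(Q)$ meet $\partial X'$.

While some $B\in\mathcal B(Q)$ meets $\partial X'$, we pick $x\in B\cap\partial X'$. We then carve a ball $D$ of scale $t$ that is good, in the sense of Lemma 8, for $\mathcal B(Q)$, $x$ and $s=\eta t/K$. Since $D$ meets $B$, it contains $B$, and so it meets $X$. The set $Q_D=Q\cap D$ is nonempty and intact, and
$$r(D)\le w(Q_D)+\eta t/K\le t.\tag{4}$$
After at most $64$ carves, no ball of $\mathcal B(Q)$ meets $\partial X'$. We then cut along $X'$, unless $Q\cap X'$ is empty.

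*Light step.* If all loads are at most $t/512$, we pick a point of $Q$ and a center $y\in Y$ within distance $t/64$ of it. We choose $\rho\in[t/64,t/32]$ such that (a) holds and no ball of $\mathcal B(Q)$ meets $\partial X'$. Then we cut along $X'$.

In both cases the successors of the cut are intact, and the round continues at the outer one. The center $y$ is within distance $2t$ of $X$, as Definition 5 requires. For a heavy step this holds because $B(y,t/16)$ meets a ball of diameter at most $t$ that meets $X$. By (a), the new wall is not yet in $\mathcal W$.

**Length of a round.** Consider a heavy step. Each ball counted in the load of $y$ meets $X'$, so its cluster is either carved or lies in $X'$. The weight of $Q$ therefore drops by more than $t/512$. Hence there are at most $512w_0/t\le256$ heavy steps, and the round has at most
$$2^{15}w_0/t\le2^{14}\tag{5}$$
carves.

A light step removes all points in $B(y,t/64)$, so no center is used in two light steps. These centers lie in a ball of radius $t$, which contains at most $(128d+1)^d$ points of $Y$. So a round has at most $N$ steps.

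**Size of the states.** We show by induction that the root and every inner successor satisfy
$$|\mathcal W|\le W-N\qquad\text{and}\qquad|\mathcal D|\le K-2^{14}.$$
All states within the subsequent round then respect the bounds $W$ and $K$.

The root has no walls and no balls. Let $(X,\mathcal W,\mathcal D)$ be an inner successor of scale $t$, produced in a round of scale $2t$. The path from the root to it passes through one round of each larger scale. Along this path, a ball or wall that has been dropped never returns.

*Walls.* The region is nonempty, so each wall meets $X$ without containing it. Its boundary therefore meets $X$, which gives the distance condition of Definition 5. Moreover, one of its $|U|$ hyperplanes meets $X$.

Fix $u\in U$, and consider the walls whose hyperplane in direction $u$ meets $X$. Their $u$-offsets differ by at most $t$. The earliest of the underlying cells was present, as frame or wall, when each of the others was selected. By (a), each of the others was selected in a round of scale less than $t/\kappa$. The path has at most $\log_2(1/\kappa)$ such rounds, each with at most $N$ cuts. Together with (1), this gives
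$$|\mathcal W|\le|U|+N\log_2(1/\kappa)\le W-N.$$

*Balls.* Attach was not available at the start of the round of scale $2t$, and the balls carved in that round have margin $2\eta t$. So every $D\in\mathcal D$ has margin less than $2t$, and (4) gives $r(D)\le w(Q_D)+2t/K$. By induction, $|\mathcal D|\le K$. All these balls meet $X$, which lies in a ball of radius $t/2$. By Lemma 9, their radii, apart from the two largest, sum to at most $5t/2$. Hence at most four of them have radius greater than $t$.

Among the remaining balls, let $D_0$ be the one carved first. At most $64$ were carved in the same step as $D_0$. Let $D$ be one that was carved in a later step, in a round of scale $t'$. By (b), $D$ contains a point at distance more than $\gamma t'$ from the center of $D_0$. Both balls have radius at most $t$ and meet $X$, so this distance is at most $4t$. Thus $2t\le t'<4t/\gamma=2^{31}t$, which leaves $30$ possible scales. By (5),
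$$|\mathcal D|\le4+64+30\cdot2^{14}\le K-2^{14}.$$

**Count and price.** Every opened cluster contains a reference cluster, so the count is at most $k$. By (4), a carve in a round of scale $t$ has price at most $w(Q_D)+2\eta t$. The terms $w(Q_D)$ sum to at most $\mathrm{opt}_k(P)$. By (5), the remaining terms sum to at most $2^{16}\eta w_0$ in each round. Rounds of equal scale have disjoint point sets, so the total price is at most
$$(1+2^{16}L\eta)\,\mathrm{opt}_k(P)=(1+\varepsilon/4)\,\mathrm{opt}_k(P).$$

**Availability of the choices.** It remains to show that the samples contain the required cells and balls.

Since $g$ is $1$-Lipschitz, a ball of radius $r$ meets $\partial X(y,\rho)$ only for $\rho$ in an interval of length $2r$. We bound the measure of the values of $\rho$ that each condition excludes.

- Condition (a) excludes at most $|U|(W+1)\cdot2\kappa t=t/256$.
- Condition (b) excludes at most $K\cdot2\gamma t=t/256$.
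- The intervals of the balls in $\mathcal B(Q)$ have total length at most $2w_0\le t$. So (c) excludes at most $t/64$.
- In a light step, $X'\subseteq B(y,t/16)$, so only the balls counted in the load matter. They exclude at most $t/256$.

In either kind of step, the admissible values of $\rho$ have measure at least $t/128$. A uniform sample from $[0,t/8]$ is therefore admissible with probability at least $1/16$.

For a carve, every good ball has radius at most $t$ by (4), and its center lies in $B(x,t)$. Up to a null set, distinct centers in $B(x,t)$ are distinct modulo $2t\mathbb Z^d$. Our balls are drawn according to $\nu$ from a domain of measure $(2t)^dt^{d+1}/(d+1)$. By Lemma 8, one sample has a good translate with probability $\Omega_d\bigl((s/t)^{2d+1}\bigr)=\Omega_d(\eta^{2d+1})$.

Split the samples of each scale into $N$ batches of numbers $\rho$ and $2^{14}$ batches of balls. In every round, the $i$-th step takes $\rho$ from the $i$-th batch of numbers, and the $j$-th carve uses the $j$-th batch of balls. Condition on the samples used by rounds of scale greater than $t$. They determine the starting states of the rounds of scale $t$. There are at most $\Delta^d$ of these, because their regions are disjoint and contain grid points.

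Within one such round, every choice inspects a fresh batch. With batch sizes $O_d(\log\Delta)$ and $O_d(\eta^{-(2d+1)}\log\Delta)$, each choice fails with probability at most $\bigl(\Delta^{d+1}L(N+2^{14})\bigr)^{-1}$. This fixes $M_1$ and $M_2$. A union bound over all choices, rounds and scales completes the proof of Lemma 7. ∎

### 2.4 The Main Result

The last ingredient is that few states concern any one point.

**Lemma 10.** *For every location $p$, at most $\varepsilon^{-O(d)}\log^{O_d(1)}\Delta$ states have $p$ in their region, and they can be listed within the same time bound. Each state has $O_d(M_1+M_2)$ moves.*

*Proof.* Suppose that the frame has scale $t$ and contains $p$. By Definition 5, every cell or ball of the state that has scale $t'$ has its center within distance $6t'$ of $p$. At each scale there are $O_d(M_1)$ such cells and $O_d(M_2)$ such balls. So the number of states is at most
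$$O_d(LM_1)^{W+1}\cdot O_d(LM_2)^{K}.$$
Here $LM_1$ does not depend on $\varepsilon$, while $LM_2=\varepsilon^{-(2d+1)}\log^{O(d)}\Delta$ and $K$ is an absolute constant. To list the states, we enumerate all combinations and test each in time $O_d(1)$. The cells and balls available to a move are counted in the same way. ∎

*Proof of Theorem 2.* We first check the approximation ratio of Algorithm 1. Every positive price is at least $\eta$, so each rounding loses a factor of at most $1+\theta$. The derivation of Lemma 7 therefore has rounded price at most
$$(1+\theta)^H(1+\varepsilon/4)\,\mathrm{opt}_k(P)\le e^{\varepsilon/2}\,\mathrm{opt}_k(P)\le(1+\varepsilon)\,\mathrm{opt}_k(P).$$
As $\mathrm{opt}_k(P)\le T/4$, none of its partial prices is discarded. Lemma 6 turns the returned derivation into the required clustering.

We store the nonempty states in a balanced search tree. With each state $\sigma$ we keep its table. We also track the size and feasibility of $P(\sigma)$, and of $P(\sigma)\cap D$ for every ball $D$ that could be carved.

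The table of $\sigma$ depends only on $P(\sigma)$ and the samples. An update at $p$ therefore affects only the states whose region contains $p$. We list these states, create or remove them as necessary, update their trackers, and recompute their tables in the order of Algorithm 1. A table has $|V|=O(\theta^{-1}\log(T/\eta))$ entries, and recomputing it tries $O_d(M_1+M_2)\,|V|^2$ choices. Lemma 10 now gives the update time.

The value $v$ is read from the root table. To find the cluster of a point, we follow the stored choices along the at most $H$ states of the derivation that contain it. The move that opened the cluster serves as its name, and Lemma 6 gives its ball.

Exact fairness needs one more observation, because an update changes the target proportions in all states at once. We replace the feasibility tests by a local rule. A move at $\sigma$ is allowed if the carved set, when there is one, and all nonempty successors have the same color proportions as $P(\sigma)$. The table of $\sigma$ again depends only on $P(\sigma)$. By induction from the root, all sets in a derivation have the proportions of $P$, so Lemma 6 still holds. The derivation of Lemma 7 obeys the rule, because all its sets are intact and hence exactly fair. ∎

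*Proof of Theorem 1.* By Lemma 11 in Appendix A, we may assume that the points lie in $[\Delta]^d$ with $n\le\Delta=O_d(n^4/\varepsilon)$. For each point, we list the states that contain it. We then collect the sets $P(\sigma)$ and $P(\sigma)\cap D$, test each of them once, and run Algorithm 1. By Lemma 10, these sets have total size $n\cdot\varepsilon^{-O(d)}\log^{O_d(1)}\Delta$. The powers of $\log(1/\varepsilon)$ in this bound are $O_d(1/\varepsilon)$, which gives the stated running time. The approximation ratio was shown above. ∎

**Allowing Outliers.** Suppose that up to $z$ points may be discarded. Let $\mathrm{out}(S)$ be the least number of points whose removal leaves $S$ feasible or empty, and suppose that it can be tracked in time $\tau$. Then the value $v$ of Theorem 2 can be maintained for this problem at an extra factor $(z+1)^2$ in time.

Instead of testing feasibility, Leaf, Attach and Carve discard $\mathrm{out}(S)$ points of the set $S$ they handle. Carve must keep a point, and Leaf may also discard everything and open no cluster. The tables record the number of discarded points as a further index.

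In the analysis, an intact set may now also contain outliers of the reference solution, which have weight zero. The inequality $w(Q)\le\mathrm{cost}(Q)$ and the irreducibility of $\mathcal B(Q)$ follow as before by merging genuine clusters. So the construction of Section 2.3 is unchanged. An intact set loses at most as many points as it has outliers, so at most $z$ points are discarded in total.

## A Omitted Proofs

### A.1 Reduction to a Grid

**Lemma 11.** *In the setting of Theorem 1, time $O_d(\tau n\log^2(n/\varepsilon))$ suffices to find an optimal solution or to move the points into $[\Delta]^d$, where $n\le\Delta=O_d(n^4/\varepsilon)$. In the second case, every $(1+\varepsilon/2)$-approximation for the moved points is a $(1+\varepsilon)$-approximation for $P$.*

*Proof.* We may assume $k\le n$, and we write $\mathrm{opt}=\mathrm{opt}_k(P)$. Sort the points in each coordinate, and call the intervals between consecutive values *gaps*. For $\lambda\ge0$, let $\Pi_\lambda$ be the partition obtained by cutting at all gaps longer than $\lambda$. Its parts have diameter at most $\sqrt d\,n\lambda$.

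Call $\lambda$ *valid* if $\Pi_\lambda$ is a feasible $k$-clustering. By mergeability, every number larger than a valid one is valid. The number $2\,\mathrm{opt}$ is valid, because no optimal cluster straddles a longer gap. A binary search over $0$ and the gap lengths finds the least valid $\lambda$. If $\lambda=0$, then $\Pi_0$ is optimal. Otherwise
$$\lambda/2\le\mathrm{opt}\le\Gamma:=\sqrt d\,n^2\lambda.$$

Shorten every gap longer than $4\Gamma$ to length $4\Gamma$. A set that costs less than $2\Gamma$, before or after this change, straddles none of these gaps and is merely translated. Next, round all coordinates to multiples of $\varepsilon\lambda/(20\sqrt d\,n)$. This changes the cost of any clustering by at most $\varepsilon\lambda/20\le\varepsilon\,\mathrm{opt}/10$. Each coordinate now ranges over $O_d(n^4/\varepsilon)$ consecutive multiples.

Before the rounding, a $(1+\varepsilon/2)$-approximation for the rounded points costs at most
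$$\bigl((1+\varepsilon/2)(1+\varepsilon/10)+\varepsilon/10\bigr)\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}<2\Gamma.$$
It therefore has the same cost on the original points. ∎

### A.2 Proof of Theorem 3

Under the randomized Exponential Time Hypothesis, $q$-Clique on $m$-vertex graphs cannot be solved in time $f(q)\,m^{o(q)}$ [13]. We pass through the problem of satisfying all but a given number of linear inequalities, whose hardness in terms of the dimension was studied in [19].

*Inequalities.* Let the graph have vertex set $[m]$ with $m\ge\max\{q,2\}$, and let $\zeta=1/(10m^2)$. We use variables $x_i,y_i$ for $i\in[q]$. For each $i$, consider the three linear forms $x_i$, $y_i$ and $y_i+m^2x_i$. Their *allowed values* are $v$, $v^2$ and $v^2+m^2v$, respectively, for $v\in[m]$.

For every form $\ell$ and each of its allowed values $b$, include the inequalities $\ell>b-\zeta$ and $\ell<b+\zeta$. For $i<j$ and every non-adjacent pair $(v,v')$, including $v=v'$, include
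$$(y_i-2vx_i+v^2)+(y_j-2v'x_j+v'^2)>\tfrac12.$$
Let $z=3q(m-1)$. A clique $v_1,\dots,v_q$ gives the assignment $x_i=v_i$, $y_i=v_i^2$, which violates exactly $z$ inequalities.

Conversely, every assignment violates at least $m-1$ inequalities per form. If it violates at most $z$ in total, then each form is within $\zeta$ of an allowed value and all pair inequalities hold. As $(m^2+2)\zeta<1$, the three allowed values for index $i$ come from one vertex $v_i$. For $(v,v')=(v_i,v_j)$, the left side of the pair inequality would be less than $(4m+2)\zeta<\frac12$. So the $v_i$ form a clique.

Now multiply all constant terms by a new variable $x_0$. An assignment with $x_0\le0$ violates at least $3qm>z$ inequalities, so the equivalence persists. The inequalities take the form $\langle a,\xi\rangle>0$ for distinct unit vectors $a\in\mathbb R^{2q+1}$, each proportional to an integer vector with polynomially bounded entries. Hence there is a number $\mu\le\frac12$ with $1/\mu=\mathrm{poly}(m)$ and two properties. Distinct vectors $a$ are at least $\mu$ apart. If there is a clique, then some unit vector $\xi$ satisfies $\langle a,\xi\rangle\ge\mu$ for all but $z$ vectors $a$.

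*Points.* Let $k=z+1$ and $d=2q+3$, and decrease $\mu$ so that $\mu\le1/k$. Put $h=\mu^2$. The instance consists of the points $p_a=\sqrt{1+h}\,a$ and of $4k$ equally spaced points on the unit circle in the last two coordinates. All pairwise distances are at least $\mu$.

If there is a clique, the ball with center $\mu\xi/2$ and radius $\sqrt{1+h/4}$ contains the circle and all but $z$ of the points $p_a$. Making the other points singletons gives $\mathrm{opt}_k\le\sqrt{1+h/4}$.

Conversely, consider a $k$-clustering of cost less than $\sqrt{1+h}\le1+h/2$. A ball of radius $r<1$ meets the circle in an arc of length at most $\pi r$, so it contains at most $2kr+1$ circle points. Since $2k(1+h/2)+k<4k$, some cluster has radius at least $1$. All other clusters have radius less than $h/2<\mu/2$ and are singletons. The large ball therefore contains all but at most $z$ of the points $p_a$. Its center $c$ satisfies $\|p_a-c\|<\|p_a\|$, and hence $\langle a,c\rangle>0$, for each of them. So there is a clique.

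The two costs differ by a factor of at least $1+h/4$. Rounding the coordinates to $O(\log m)$ bits preserves a factor of $1+h/5$. A $(1+h/10)$-approximation thus decides $q$-Clique, with $d=2q+3$ and $n/\varepsilon=\mathrm{poly}(m)$. ∎

## B Mergeable Constraints

Let $n_h(S)$ be the number of points of color $h$ in $S$. Exact fairness requires $n_h(S)/|S|=n_h(P)/|P|$ for all $h$. The balance constraint of [14] requires $n_1(S)\ge b\,n_2(S)$ and $n_2(S)\ge b\,n_1(S)$. The range constraint of [9] requires $\alpha_h|S|\le n_h(S)\le\beta_h|S|$ for all $h$.

For a fixed $P$, each of these is a system of homogeneous linear inequalities in the color counts. Counts add under disjoint unions, so the constraints are mergeable. With $m$ colors and fixed target proportions, one counter per color tracks them in time $O(m)$.

If the groups are disjoint, a set $S$ can be tested in time $O(|S|)$ regardless of $m$. We count the colors of $S$ in a reusable array, check those that occur, and compare the number of required colors among them with the total number of required colors. Theorem 1 therefore applies with $\tau=O(1)$.

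A uniform lower bound on the cluster size is mergeable as well, and a single counter tracks it.
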